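\documentclass[11pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\begin{document}
\title{Uniform large deviations under random truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Left-truncation, Lynden-Bell estimator, Large deviations, Bracketing numbers}

\begin{abstract}
We ask how unlikely it is that the Lynden-Bell estimator makes an error of fixed size, and how such an error comes about. We prove a Sanov theorem with an explicit rate function, and we find the exponential rate in the uniform law of large numbers for bounded classes with finite bracketing numbers. When the supports of the two underlying distributions start at the same point, this rate vanishes below an explicit threshold. Exceeding any level below the threshold is then, on the logarithmic scale, as likely as the collapse of the estimator to a point mass. Under regular variation we obtain exact asymptotics. In particular, the Kolmogorov distance satisfies a large deviation principle with speed $\log n$, whose rate at $\theta$ is proportional to the least number of factors of the form $1-1/k$ with product $1-\theta$.
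\end{abstract}

\maketitle

\section{\bf Introduction and Preliminaries}

The law of large numbers (LLN) and the central limit theorem (CLT) describe the typical behaviour of an estimator. A large deviation principle (LDP) describes how often, and in what way, the estimator is badly wrong. For complete data, each of the three has a version that is uniform over a class of functions.

Let $\mathbb{P}_n$ be the empirical measure of $n$ independent observations with law $\mathbb{P}$. For a signed measure $Q$ and a class of functions $\cF$, write $Q\varphi=\int\varphi\,dQ$ and $\|Q\|_{\cF}=\sup_{\varphi\in\cF}|Q\varphi|$. Sanov's theorem (see \cite[Section 6.2]{DZ}) states that $\mathbb{P}_n$ satisfies an LDP whose rate function is the relative entropy $H(\cdot\,|\,\mathbb{P})$. Wu \cite{Wu} obtained the uniform version, an LDP in $\ell^\infty(\cF)$. Wu's result applies to uniformly bounded classes with finite bracketing numbers, and it shows that $P(\|\mathbb{P}_n-\mathbb{P}\|_{\cF}>\epsilon)$ is exponentially small for every $\epsilon>0$.

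Under random left truncation, the place of $\mathbb{P}_n$ is taken by the estimator $F_n$ of Lynden-Bell \cite{LB}, whose asymptotic theory begins with Woodroofe \cite{Wo}. He and Yang \cite{HY} proved the LLN for $F_n\varphi$, and Stute and Wang \cite{SW} proved the CLT. Fakoor and Zamini \cite{FZ} gave uniform versions of both under bracketing conditions.

The large deviations that go with this uniform LLN do not seem to have been studied. We know of two closely related works. Dinwoodie \cite{Di} obtained exponential rates for the Kaplan--Meier estimator under right censoring. Strzalkowska-Kominiak and Stute \cite{SS} bounded the probability that a truncated sample has a \emph{hole}, that is, an empty inner risk set in the sense of Keiding and Gill \cite{KG}, and they studied its order in selected cases. It is also well known that small risk sets make $F_n$ unstable, which is the reason for the modified estimator of Lai and Ying \cite{LY}.

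Our aim is to determine the behaviour of $P(\|F_n-F\|_{\cF}>\epsilon)$, where $F$ is the true distribution. The answer cannot be obtained from Sanov's theorem by contraction, because a single observation can move all the mass of $F_n$. It can also look quite unlike the answer for complete data. For example, suppose that the variable of interest and the truncating variable have the same continuous distribution, and let $\Delta_n=\sup_y|F_n(y)-F(y)|$. We shall see that
\begin{equation}\label{example}
\begin{aligned}
P(0.45<\Delta_n<0.55)&\sim\frac1n, &\qquad P(0.65<\Delta_n<0.70)&\sim\frac{3}{n^2},\\
P(0.85<\Delta_n<0.90)&\sim\frac1{n^3}, & P(\Delta_n>0.90)&\sim\frac1{2n}.
\end{aligned}
\end{equation}

We now describe the model. Let $Y$ and $T$ be independent, with continuous distribution functions $F$ and $G$. We use the same letter for a distribution function and its measure. A pair is recorded only when $T\le Y$, which has probability $\alpha>0$. As usual we condition on the number $n$ of recorded pairs. The data $(Y_i,T_i)$, $1\le i\le n$, are then i.i.d., with marginal laws
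\[
dF^*=\alpha^{-1}G\,dF,\qquad dG^*=\alpha^{-1}(1-F)\,dG .
\]
Given $T_i=t$, the variable $Y_i$ has the law $F$ conditioned on $[t,\infty)$. There are almost surely no ties. The number at risk at $y$ and the Lynden-Bell estimator are
\begin{equation}\label{LB}
R(y)=\#\{i:T_i\le y\le Y_i\},\qquad
F_n(y)=1-\prod_{i:Y_i\le y}\Big(1-\frac1{R(Y_i)}\Big).
\end{equation}
Since $R(\max_iY_i)=1$, the measure $F_n$ has total mass one. We write $a_F=\inf\{y:F(y)>0\}$ and $b_F=\sup\{y:F(y)<1\}$, and likewise for other laws. These endpoints may be infinite.

The first two definitions below are standard; see \cite{VW} and \cite{DZ}.

\begin{definition}
For Borel functions $l\le u$, the bracket $[l,u]$ consists of the functions lying between them, and its size is $F(u-l)$. The class $\cF$ has \emph{finite bracketing numbers} in $L^1(F)$ if, for each $\epsilon>0$, finitely many brackets of size less than $\epsilon$ cover it.
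\end{definition}

\begin{definition}
Random elements $Z_n$ of a metric space satisfy the \emph{LDP with speed $s_n$ and rate function $I$} if $I$ is lower semicontinuous and
\[
\liminf_{n}\frac{\log P(Z_n\in\mathcal O)}{s_n}\ge-\inf_{\mathcal O}I,\qquad
\limsup_{n}\frac{\log P(Z_n\in\mathcal C)}{s_n}\le-\inf_{\mathcal C}I
\]
for all open sets $\mathcal O$ and closed sets $\mathcal C$.
\end{definition}

Let $S_F$ be the support of $F$ in $[-\infty,\infty]$. For a compact metric space $S$, let $\cM(S)$ be the space of probability measures on $S$ with the weak topology. This space is compact and metrizable.

\begin{definition}\label{defI}
For $Q\in\cM(S_F)$ put $\bar Q(t)=Q\{y\ge t\}$, and let $Q^t=Q(\cdot\mid y\ge t)$ when $\bar Q(t)>0$. For $t<b_F$ put $K_Q(t)=H(Q^t|F^t)$ if $\bar Q(t)>0$, and $K_Q(t)=0$ otherwise. Define
\begin{equation}\label{rate}
I(Q)=-\log\int e^{-K_Q(t)}\,dG^*(t).
\end{equation}
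\end{definition}

Section 2 states the theorems and derives them from five propositions. The propositions are proved in Section 3. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

\section{\bf Main results}

\subsection{\bf Sanov theorem}
The following assumption is in force for the rest of the paper.

\medskip
{\bf Assumption A.} $F$ and $G$ are continuous and $a_G\le a_F$.
\medskip

If $a_G>a_F$, the data have the same law as in the model where $F$ is conditioned on $[a_G,\infty)$, and our results apply to that model.

\begin{theorem}\label{sanov}
Under Assumption A, $F_n$ satisfies the LDP in $\cM(S_F)$ with speed $n$ and the rate function \eqref{rate}.
\end{theorem}

To be able to handle discontinuous functions later, we prove this on a larger space. Let $v_1,v_2,\dots$ be any Borel functions from $\R$ to $[0,1]$, and put
\[
\iota(y)=(y,v_1(y),v_2(y),\dots)\in[-\infty,\infty]\times[0,1]^{\N}.
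\]
Let $S$ be the support of the image of $F$ under $\iota$. We keep the names $F$ and $F_n$ for the images of these measures. We write $y,v_1,v_2,\dots$ for the coordinates, which are continuous functions on $S$. Definition \ref{defI} makes sense for $Q\in\cM(S)$. The laws $Q\ll F$ on $S$ are exactly the images of the laws $Q\ll F$ on $\R$, and this correspondence preserves $I$.

\begin{proposition}\label{upper}
For every $Q\in\cM(S)$ and $\eta>0$ there is an open set $U\ni Q$ such that $P(F_n\in U)\le(e^{-I(Q)}+\eta)^n$ for all $n$.
\end{proposition}

\begin{proposition}\label{lower}
For every $Q\in\cM(S)$ and every open set $U\ni Q$, we have $\liminf_n n^{-1}\log P(F_n\in U)\ge-I(Q)$.
\end{proposition}

\begin{proof}[\textbf{Proof of Theorem \ref{sanov}}]
Take all $v_j=0$. Proposition \ref{lower} is the bound for open sets. A closed set $\mathcal C$ is compact, so finitely many of the neighbourhoods in Proposition \ref{upper}, taken about points of $\mathcal C$, cover it. Letting $\eta\downarrow0$ gives the bound for closed sets. Finally, if $Q'$ lies in the set $U$ of Proposition \ref{upper}, the two propositions give $e^{-I(Q')}\le e^{-I(Q)}+\eta$. Hence $I$ is lower semicontinuous.
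\end{proof}

\begin{remark}
Without truncation $G^*(a_F)=1$, and \eqref{rate} reduces to $H(Q|F)$. If $G^*(a_F)<1$, some singular laws have finite rate, since $I(\delta_x)=-\log(1-G^*(x))$ for $x\in S_F$. If $a_G=a_F$, then $I$ vanishes on the whole segment $\theta\delta_{a_F}+(1-\theta)F$, $0\le\theta\le1$.
\end{remark}

\begin{remark}\label{noLDP}
Wu's theorem has no direct analogue here. If $G^*(a_F)<1$, then $F_n$ satisfies no LDP with speed $n$ in the supremum norm. Indeed, $F_n$ is within $1/4$ of a given point mass $\delta_x$ only if some $Y_i$ equals $x$, which has probability zero. So a rate function would be infinite on the closed set of all point masses. But the probability that $F_n$ is a point mass is
\begin{equation}\label{hn}
h_n=n\int(1-G^*)^{n-1}\,dF^*\ \ge\ F^*(s)\,(1-G^*(s))^{n-1}
\end{equation}
for every $s$. For $s$ slightly above $a_F$, the right side is at least $e^{-Cn}$.
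\end{remark}

\subsection{\bf Exponential rate in the uniform LLN}
In spite of Remark \ref{noLDP}, the function $I$ governs the uniform LLN, provided that it is minimized over absolutely continuous laws. From now on the class satisfies the following assumption.

\medskip
{\bf Assumption B.} $\cF$ is a countable class of Borel functions from $\R$ to $[0,1]$ with finite bracketing numbers in $L^1(F)$.
\medskip

Let $\Psi(y)=\sup_{\varphi\in\cF}|\varphi(y)-F\varphi|$ be the envelope of the centred class. Put $\rho=0$ if $a_G<a_F$, and
\[
\rho=\lim_{s\downarrow a_F}\ \operatorname*{ess\,sup}_{y<s}\Psi(y)\qquad\text{if }a_G=a_F,
\]
where the essential supremum refers to $F$. Finally, with $\inf\emptyset=\infty$, let
\[
\kappa(\epsilon)=\inf\{I(Q):\ Q\ll F,\ \|Q-F\|_{\cF}>\epsilon\}.
\]

\begin{theorem}\label{uniform}
Under Assumptions A and B, for every $\epsilon>0$,
\begin{align*}
-\kappa(\epsilon)&\le\liminf_n\frac1n\log P(\|F_n-F\|_{\cF}>\epsilon)\\
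&\le\limsup_n\frac1n\log P(\|F_n-F\|_{\cF}>\epsilon)\le-\kappa(\epsilon^-).
\end{align*}
Moreover, $\kappa(\epsilon)=0$ for $\epsilon<\rho$ and $\kappa(\epsilon)>0$ for $\epsilon>\rho$.
\end{theorem}

Since $\kappa$ is nondecreasing, the two bounds agree for all but countably many $\epsilon$. The proof rests on the fact that a law of finite rate can be singular only on an initial segment, where it may be changed at almost no cost.

\begin{lemma}\label{cut}
Let $Q\in\cM(S)$ and $I(Q)<r<\infty$. There is a real number $s$ such that $Q\{y=s\}=0$, the restriction of $Q$ to $\{y\ge s\}$ is absolutely continuous with respect to $F$, and $I(Q')<r$ for every $Q'\in\cM(S)$ that agrees with $Q$ on $\{y\ge s\}$.
\end{lemma}

\begin{proof}
The set $\{t<b_F:K_Q(t)<\infty\}$ is not empty. Let $s_0\ge-\infty$ be its infimum. The absolute continuity holds for every $s>s_0$. Choose $s>s_0$ with $Q\{y=s\}=0$ and $G^*(s)-G^*(s_0)<e^{-I(Q)}-e^{-r}$. Since $K_{Q'}(t)=K_Q(t)$ for $t\ge s$, and $K_Q(t)=\infty$ for $t<s_0$, we get
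\[
e^{-I(Q')}\ge e^{-I(Q)}-\big(G^*(s)-G^*(s_0)\big)>e^{-r}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{uniform}}]
Write $\varphi_0=\varphi-F\varphi$.

\emph{Lower bound.} Let $Q\ll F$ and $|Q\varphi_0|>\epsilon$. Apply Proposition \ref{lower} with $v_1=\varphi$ and $U=\{Q':|Q'v_1-Fv_1|>\epsilon\}$.

\emph{Upper bound.} For each $j$, cover $\cF$ by finitely many brackets of size less than $1/j$ whose endpoints take values in $[0,1]$. Let $v_1,v_2,\dots$ list all these endpoints. Fix $\epsilon'<\epsilon$ and $r<\kappa(\epsilon')$. We claim that each $Q\in\cM(S)$ with $I(Q)<r$ has a neighbourhood $U$ such that, almost surely, $F_n\in U$ implies $\|F_n-F\|_{\cF}\le\epsilon$. Applying Proposition \ref{upper} to all other $Q$ and using the compactness of $\cM(S)$ then bounds the upper limit by $-r$, as required.

To prove the claim, take $s$ from Lemma \ref{cut}. Let $\sigma(\varphi)$ be the essential supremum of $\varphi_0$ on $(-\infty,s)$. If $F(s)=0$, then $\{y<s\}$ does not meet $S$, and we put $\sigma(\varphi)=0$. Move the mass that $Q$ gives to $\{y<s\}$ onto a subset where $\varphi_0$ is close to $\sigma(\varphi)$, spreading it in proportion to $F$. The resulting law $Q'$ satisfies $Q'\ll F$ and $I(Q')<r<\kappa(\epsilon')$. Therefore $Q'\varphi_0\le\epsilon'$, and so
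\[
Q\{y<s\}\,\sigma(\varphi)+\int_{y\ge s}\varphi_0\,dQ\le\epsilon'\qquad(\varphi\in\cF).
\]
As $\cF$ is countable, almost surely $\varphi_0(Y_i)\le\sigma(\varphi)$ for all $\varphi\in\cF$ and all $Y_i<s$. For $\varphi$ in a bracket $[l,u]$ it follows that
\begin{align*}
F_n\varphi_0&\le F_n\{y<s\}\,\sigma(\varphi)+\int_{y\ge s}(u-F\varphi)\,dF_n\\
&\le\epsilon'+2\big|(F_n-Q)\{y<s\}\big|+\Big|\int_{y\ge s}u\,d(F_n-Q)\Big|+\int_{y\ge s}(u-l)\,dQ .
\end{align*}
By absolute continuity, one of our finite covers makes the last term less than $(\epsilon-\epsilon')/2$ for all its brackets. The two middle terms are uniformly small over these brackets when $F_n$ is near $Q$, because $u$ is continuous on $S$ and $Q\{y=s\}=0$. The same argument, with essential infima and lower endpoints, bounds $-F_n\varphi_0$. This proves the claim.

\emph{The threshold.} Let $\epsilon<\rho$, so that $a_G=a_F$. For each $s>a_F$ there are $\varphi\in\cF$ and a set $A\subset(-\infty,s)$ with $F(A)>0$, such that either $\varphi_0>\epsilon$ on $A$ or $\varphi_0<-\epsilon$ on $A$. The law $F(\cdot\mid A)$ shows that $\kappa(\epsilon)\le-\log(1-G^*(s))$. This tends to zero as $s\downarrow a_F$.

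Let $\epsilon>\rho$. Choose $s$ with $G^*(s)>0$, $F(s)\le1/3$ and $\Psi\le\epsilon$ $F$-a.e.\ on $(-\infty,s)$. One can take $s=a_F$ if $a_G<a_F$, and $s$ slightly above $a_F$ otherwise. Suppose that $Q\ll F$ and $|Q\varphi_0|>\epsilon$. For $t\le s$ we then have $\bar Q(t)>0$ and $|Q^t\varphi_0|>\epsilon$, whereas $|F^t\varphi_0|\le\epsilon F(t)/(1-F(t))\le\epsilon/2$. Pinsker's inequality gives $K_Q(t)\ge\epsilon^2/2$. Hence $e^{-\kappa(\epsilon)}\le1-G^*(s)(1-e^{-\epsilon^2/2})<1$.
\end{proof}

\subsection{\bf Subexponential rate}
By Theorem \ref{uniform}, all error probabilities are exponentially small when $a_G<a_F$, which is the setting of the uniform CLT in \cite{FZ}. We now turn to the other case.

\medskip
{\bf Assumption C.} $a_G=a_F$, and $\Psi(y)\to\rho>0$ as $y\downarrow a_F$.
\medskip

For the indicators of the half-lines $(-\infty,t]$ with rational $t$, Assumption B holds, $\|F_n-F\|_{\cF}=\Delta_n$ and $\Psi=\max(F,1-F)$. For this class, Assumption C holds with $\rho=1$ whenever $a_G=a_F$.

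Recall from \eqref{hn} the probability $h_n$ that $F_n$ is a point mass. It is the probability of a hole immediately after the smallest $Y_i$, so it is a quantity of the kind studied in \cite{SS}. The next theorem shows that it determines the logarithmic order of every error probability below the threshold. No further regularity of $G$ is needed.

\begin{theorem}\label{universal}
Under Assumptions A--C, $h_n\to0$ and $n^{-1}\log h_n\to0$. For every $0<\epsilon<\rho$,
\[
(1-o(1))\,h_n\le P(\|F_n-F\|_{\cF}>\epsilon)\le h_n^{1-o(1)} .
\]
\end{theorem}

Let $Y_{(1)}<Y_{(2)}<\cdots$ and $T_{(1)}<T_{(2)}<\cdots$ be the order statistics, and put
\[
R_j=R(Y_{(j)}),\qquad B(t)=\#\{i:T_i\le t\},\qquad\Lambda=-\log(1-F).
\]
Thus $h_n=P(R_1=1)$. For an integer $1\le L<n$, let $\tau=T_{(L+1)}$, let $D$ be the number of $Y_i$ below $\tau$, and let $\mu_n$ be the restriction of $F_n$ to $(-\infty,\tau)$. The mass of $\mu_n$ is
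\[
\theta_n=1-\prod_{j\le D}(1-1/R_j).
\]
The first proposition below controls these $D$ early observations. The second says that they account for almost all of the error.

\begin{proposition}\label{early}
For $a_F<s<b_F$ and every integer $m\ge0$,
\begin{align}
P(\tau>s)&\le2^Le^{-nG^*(s)/2},\label{e1}\\
P(D>m,\ \tau\le s)&\le(L\Lambda(s))^{m+1},\label{e2}\\
P(D>0,\ \tau\le s)&\le\int_{-\infty}^sE\big[B(t)\mathbf 1\{B(t)\le L\}\big]\,d\Lambda(t).\label{e3}
\end{align}
\end{proposition}

\begin{proposition}\label{structure}
Under Assumptions A--C, for every $\epsilon>0$ and $0<q<1$ there are constants $c,C$ such that, for all $n$ and all $1\le L\le cn$,
\[
P\big(\|(F_n-F)-(\mu_n-\theta_nF)\|_{\cF}>\epsilon\big)\le Cq^L .
\]
\end{proposition}

\begin{proof}[\textbf{Proof of Theorem \ref{universal}}]
With $L=1$ we have $h_n=P(D>0)$. So \eqref{e1} and \eqref{e2} give $\limsup h_n\le\Lambda(s)$ for all $s>a_F$, and $h_n\to0$. Letting $s\downarrow a_F$ in \eqref{hn} gives $n^{-1}\log h_n\to0$. In particular, exponentially small terms are $o(h_n)$.

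If $R_1=1$, then $\|F_n-F\|_{\cF}=\Psi(Y_{(1)})$. Choose $s>a_F$ with $\Psi>\epsilon$ on $(a_F,s]$. The error probability is at least $h_n-(1-F^*(s))^n$, which proves the lower bound.

For the upper bound, fix $0<\eta<1/4$. Choose $s>a_F$ such that $\Lambda(s)\le1$ and $1-(1-\eta)x\le(1-x)^{1-2\eta}$ for $0\le x\le G^*(s)$. For $t\le s$, the variable $B=B(t)$ is binomial with parameters $n$ and $x=G^*(t)$. Hence
\begin{align*}
E[B\mathbf 1\{B\le L\}]&\le\eta^{1-L}E[B\eta^{B-1}]=\eta^{1-L}nx\,(1-(1-\eta)x)^{n-1}\\
&\le\eta^{1-L}\big\{nx(1-x)^{n-1}\big\}^{1-3\eta}\big\{(nx)^3(1-x)^{n-1}\big\}^{\eta}.
\end{align*}
The last factor is bounded uniformly in $n$ and $x$. On $(-\infty,s]$ we have $dF^*=\alpha^{-1}G(1-F)\,d\Lambda\ge e^{-1}G^*\,d\Lambda$. So \eqref{e3}, \eqref{hn} and H\"older's inequality yield
\[
P(D>0,\ \tau\le s)\le C\eta^{1-L}h_n^{1-3\eta}.
\]
Take $L=\lceil\eta\log h_n/\log\eta\rceil$ and $q=\eta^{1/\eta}$. Then $L=o(n)$, $\eta^{1-L}\le h_n^{-\eta}$ and $q^L\le h_n$. When $D=0$ we have $\mu_n-\theta_nF=0$. Proposition \ref{structure} and \eqref{e1} now give $P(\|F_n-F\|_{\cF}>\epsilon)\le Ch_n^{1-4\eta}$ for large $n$. Since $\eta$ is arbitrary, the proof is complete.
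\end{proof}

The condition $\int dF/G<\infty$ is used in \cite{Wo} and \cite{SW} to obtain the CLT. It turns out to be exactly the condition for complete convergence in the uniform LLN.

\begin{corollary}
Under Assumptions A--C, let $0<\epsilon<\rho$. Then
\[
\sum_nP(\|F_n-F\|_{\cF}>\epsilon)<\infty\quad\text{if and only if}\quad\int\frac{dF}{G}<\infty .
\]
\end{corollary}

\begin{proof}
We use the inequalities $(1-F)G\le\alpha G^*\le G$. They give $\sum_nh_n=\int(G^*)^{-2}dF^*\ge\alpha\int dF/G$, so the condition is necessary by Theorem \ref{universal}.

Suppose that it holds. Then $G\ge cF$, since $F(y)/G(y)\le\int dF/G$. Take $L=\lceil\log n\rceil$. Using \eqref{e1} and \eqref{e2} with $\Lambda(s)=n^{-2/3}$, we see that $P(D>1)$ is summable. By Proposition \ref{structure} with $q=e^{-2}$, it follows that $\|F_n-F\|_{\cF}\le\epsilon/2+1/R_1$ outside events with summable probabilities.

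It remains to show that $P(R_1\le J)$ is summable for a fixed integer $J$. This is $P(D>0)$ for $L=J$. Since $\sum_nP(B(t)\le J)\le(J+1)/G^*(t)$, the claim follows from \eqref{e1}, \eqref{e3} and $\int_{-\infty}^sd\Lambda/G^*<\infty$.
\end{proof}

\subsection{\bf Exact asymptotics}
In this subsection we add a condition on the two left tails.

\medskip
{\bf Assumption D.} The function $u\mapsto G(F^{-1}(u))$ is regularly varying at zero with index $1/\gamma$, where $0<\gamma<\infty$.
\medskip

This implies $a_G=a_F$. It holds with $\gamma=1$ when $F$ and $G$ have densities with finite positive limits at a common left endpoint. For two normal laws it holds with $\gamma=\sigma_G^2/\sigma_F^2$. Choose $u_n\to0$ such that $nG(F^{-1}(u_n))\to\alpha$. Then $u_n=n^{-\gamma+o(1)}$.

Let $\N=\{1,2,\dots\}$, and let $\Pi$ be a Poisson process of unit rate. For $k=(k_1,\dots,k_m)\in\N^m$ put
\begin{align*}
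\theta(k)&=1-\prod_{j=1}^m\Big(1-\frac1{k_j}\Big),\\
w(k)&=k_1\cdots k_m\int_{0<x_1<\dots<x_m}P\big(\Pi(x_j^{1/\gamma})=k_j+j-1,\ 1\le j\le m\big)\,dx .
\end{align*}
The number $w(k)$ is finite, and it is positive exactly when $k_{j+1}\ge k_j-1$ for all $j<m$. In that case $w(k)=k_1\cdots k_m$ if $\gamma=1$, by independence of the increments. For $m=1$ we have $w(k)=\gamma\,\Gamma(k+\gamma)/\Gamma(k)$.

Let $d(\theta)$ be the least $m$ such that $\theta=\theta(k)$ for some $k\in\N^m$. We put $d(0)=0$, and $d(\theta)=\infty$ if there is no such $m$. Since $i/j=\prod_{k=i+1}^j(1-1/k)$, the function $d$ is finite exactly at the rationals of $[0,1]$.

\begin{theorem}\label{exact}
Let Assumptions A and D hold.

{\rm(i)} Let $\cF$ satisfy Assumptions B and C. Suppose that $0<\epsilon<\rho$ and that $\rho/\epsilon$ is not an integer, and put $J=\lfloor\rho/\epsilon\rfloor$. Then
\[
P(\|F_n-F\|_{\cF}>\epsilon)\sim\frac{\gamma}{\gamma+1}\,\frac{\Gamma(J+1+\gamma)}{\Gamma(J)}\,u_n .
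\]

{\rm(ii)} Let $0<a<\min(b,1)$ and $m=\min_{[a,b]}d$. Suppose that $d(a)>m$ and $d(b)>m$. Then
\[
P(a<\Delta_n<b)\sim u_n^m\sum_{k\in\N^m:\ a<\theta(k)<b}w(k),
\]
where the sum has finitely many terms and is positive.

{\rm(iii)} $\Delta_n$ satisfies the LDP on $[0,1]$ with speed $\log n$ and rate function $\gamma d$.
\end{theorem}

\begin{proposition}\label{pattern}
Under Assumptions A and D, for every $k\in\N^m$,
\[
u_n^{-m}P(R_1=k_1,\dots,R_m=k_m)\to w(k).
\]
\end{proposition}

\begin{proof}[\textbf{Proof of Theorem \ref{exact}}]
Fix $m\ge1$, $\eta>0$ and $a_F<s<b_F$, and take $L=\lceil\log n\rceil$. We first show that, outside an event of probability $o(u_n^m)$,
\begin{equation}\label{good}
\tau\le s,\qquad D\le m,\qquad\|(F_n-F)-(\mu_n-\theta_nF)\|_{\cF}\le\eta .
\end{equation}
The first statement follows from \eqref{e1}, and the third from Proposition \ref{structure} with $q=e^{-\gamma m-1}$. For the second, take $0<\beta<\gamma/(m+1)$, and choose $s_n$ with $\Lambda(s_n)=n^{\beta-\gamma}$. By Assumption D, $nG^*(s_n)=n^{\beta/\gamma+o(1)}$. So at $s_n$ the bound \eqref{e1} is smaller than every power of $1/n$, while the bound \eqref{e2} is $n^{(m+1)(\beta-\gamma)+o(1)}=o(u_n^m)$.

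We also note that $B(Y_{(m)})=R_m+m-1$. Hence, for fixed $k_m$ and large $n$,
\begin{equation}\label{forces}
R_m=k_m\quad\text{implies}\quad D\ge m .
\end{equation}

(i) Take $m=1$. Choose $\eta$ with $\rho/(J+1)+2\eta<\epsilon<\rho/J-2\eta$, and $s$ with $|\Psi-\rho|\le\eta$ on $(a_F,s]$. The norm $\|\mu_n-\theta_nF\|_{\cF}$ is zero if $D=0$, and it is $\Psi(Y_{(1)})/R_1$ if $D=1$. So on the event \eqref{good}, by \eqref{forces}, the error exceeds $\epsilon$ exactly when $R_1\le J$. Now use Proposition \ref{pattern} and the identity
\[
\sum_{k=1}^J\frac{\Gamma(k+\gamma)}{\Gamma(k)}=\frac{\Gamma(J+1+\gamma)}{(\gamma+1)\Gamma(J)},
\]
which follows by induction on $J$.

(ii) The map $k\mapsto\theta(k)$ extends continuously to the compact space $(\N\cup\{\infty\})^m$. Its image is $\{d\le m\}$, which is therefore compact. The preimage of $[a,b]$ is also compact. By the minimality of $m$ it contains no point with an infinite coordinate, so it is a finite subset of $\N^m$. It contains a nondecreasing $k$, for which $w(k)>0$ and $\theta(k)\ne a,b$. This proves the assertions about the sum.

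Take the class of half-lines. Choose $\eta$ so that $a$ and $b$ are at distance more than $2\eta$ from $\{d\le m\}$, and choose $s$ with $F(s)\le\eta$. We have
\[
\theta_n(1-F(\tau))\le\|\mu_n-\theta_nF\|_{\cF}\le\theta_n .
\]
So on the event \eqref{good}, $|\Delta_n-\theta_n|\le2\eta$ and $d(\theta_n)\le D\le m$. On this event, $a<\Delta_n<b$ is therefore equivalent to $a<\theta_n<b$, and the latter forces $D=m$. By \eqref{forces}, for large $n$ it is equivalent to $a<\theta(R_1,\dots,R_m)<b$. Proposition \ref{pattern} completes the proof of (ii).

(iii) The function $d$ is lower semicontinuous, because its level sets are compact. By (ii), for irrational $a$ and $b$ with $0<a<\min(b,1)$,
\[
\frac{\log P(a<\Delta_n<b)}{\log n}\to-\gamma\min_{[a,b]}d .
\]
As the interval shrinks to a point $\theta\in(0,1]$, the right side tends to $-\gamma d(\theta)$. At $\theta=0$ the corresponding statement holds because $\Delta_n\to0$ in probability, by (i). On a compact space these local limits give the LDP.
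\end{proof}

\begin{remark}
If $F=G$, then $\gamma=1$, $\alpha=1/2$ and we may take $u_n=1/(2n)$. In \eqref{example}, the first interval is reached by $k=(2)$, the second by $(2,3)$ and $(3,2)$, the third by $(2,2,2)$, and the last by $(1)$. The sums of the weights are $2$, $12$, $8$ and $1$.
\end{remark}

\section{\bf Proofs}

We begin with two lemmas that lead to Propositions \ref{upper} and \ref{lower}. Put $X_i=\iota(Y_i)$. The first lemma is the likelihood equation, or self-consistency equation, for truncated data (cf.\ Turnbull \cite{Tu}). We prove it in a form that allows for holes.

\begin{lemma}\label{score}
Almost surely, for every real function $g$ on $S$,
\begin{equation}\label{sc}
\sum_{i:\ \bar F_n(T_i)>0}\big\{g(X_i)-F_n^{T_i}g\big\}=0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $z$ be the smallest $Y_j$ with $R(Y_j)=1$. The conditions $\bar F_n(T_i)>0$, $T_i\le z$ and $Y_i\le z$ are equivalent. The measure $F_n$ gives mass $\bar F_n(Y_j)/R(Y_j)$ to each $Y_j\le z$, and no mass elsewhere.

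Let $t$ increase up to $z$. The ratio $R(t)/\bar F_n(t)$ grows by $1/\bar F_n(T_i)$ at each $T_i$. It does not change on passing a $Y_j$, where its numerator and denominator are both multiplied by $1-1/R(Y_j)$. Hence $R(t)/\bar F_n(t)=\sum_{T_i\le t}1/\bar F_n(T_i)$, and
\[
\sum_{T_i\le z}F_n^{T_i}g=\sum_{Y_j\le z}g(X_j)\frac{\bar F_n(Y_j)}{R(Y_j)}\sum_{T_i\le Y_j}\frac1{\bar F_n(T_i)}=\sum_{Y_j\le z}g(X_j).\qedhere
\]
\end{proof}

Fix $Q\in\cM(S)$. Let $f$ be the $F$-density of its absolutely continuous part, set equal to $+\infty$ on an $F$-null set that carries the singular part. Put
\[
g_j=\max\{-j,\min(\log f,j)\},\qquad dQ_j=\frac{e^{g_j}\,dF}{Fe^{g_j}} .
\]
For bounded Borel $g$, and $t<b_F$ with $\bar Q(t)>0$, let $A_t(g)=Q^tg-\log F^te^g$. The next lemma shows that the one sequence $g_j$ approaches the supremum of $A_t$ for all $t$ at once.

\begin{lemma}\label{clip}
If $t<b_F$ and $\bar Q(t)>0$, then
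\[
0\le K_{Q_j}(t)\le A_t(g_j)\le K_Q(t)\qquad\text{and}\qquad A_t(g_j)\to K_Q(t).
\]
\end{lemma}

\begin{proof}
The bound $A_t(g)\le K_Q(t)$ is the usual variational inequality for relative entropy. Since $K_{Q_j}(t)=Q_j^tg_j-\log F^te^{g_j}$, the middle inequality says that $Q_j^tg_j\le Q^tg_j$. Both $g_j$ and $fe^{-g_j}$ are nondecreasing functions of $f$, so their covariance under $Q_j^t$ is nonnegative. That is,
\[
\int_{y\ge t}(g_j-Q_j^tg_j)\,f\,dF\ge0 .
\]
On the set carrying the singular part of $Q$ we have $g_j=j\ge Q_j^tg_j$. Adding the two parts proves the middle inequality.

Next, $e^{g_j}\le f+e^{-j}$ gives $F^te^{g_j}\le\bar Q(t)/\bar F(t)+e^{-j}$. The negative part of $\log f$ has $Q$-integral at most $1/e$, so $Q^tg_j\to Q^t\log f\in(-\infty,\infty]$. Thus
\[
\liminf_jA_t(g_j)\ge Q^t\log f-\log\frac{\bar Q(t)}{\bar F(t)}=K_Q(t).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{upper}}]
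After an increasing continuous change of scale, we may assume that $F$ and $G$ live on a bounded interval. Let $b_Q\le b_F$ be the upper endpoint of the law of $y$ under $Q$. We take $f=0$ on $\{y>b_Q\}$. For bounded Borel $g$ put
\[
M(g)=\int_{t<b_Q}e^{-A_t(g)}\,dG^*(t)+1-G^*(b_Q).
\]
By Lemma \ref{clip} and bounded convergence, $M(g_j)\to e^{-I(Q)}$. Fix $j$ with $M(g_j)<e^{-I(Q)}+\eta/2$. Then choose $b<b_Q<b'$ with $e^{2j}(G^*(b')-G^*(b))<\eta/2$.

The function $g_j+j$ takes values in $[0,2j]$, vanishes on $\{y>b_Q\}$, and has the same value of $M$ as $g_j$. It is the $(F+Q)$-a.e.\ limit of continuous functions $S\to[0,2j]$ that vanish on $\{y\ge b'\}$. For such functions $|A_t|\le2j$. By bounded convergence, one of them, $g$ say, satisfies $M(g)<e^{-I(Q)}+\eta/2$.

Let $U_r$ be the open ball of radius $r$ about $Q$ in a metric for $\cM(S)$. Since $Q\{y>b\}>0$, for small $r$ every $Q'\in U_r$ gives positive mass to $\{y>b\}$. For $t<b$ put
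\[
\beta_r(t)=\inf_{Q'\in U_r}(Q')^tg .
\]
This is an infimum of left-continuous functions of $t$, hence Borel. As $r\downarrow0$, we have $\beta_r(t)\to Q^tg$ whenever $Q\{y=t\}=0$, and so for $G^*$-almost all $t<b$. Define
\[
\xi_i=\begin{cases}g(X_i)-\beta_r(T_i),&T_i<b,\\ 2j,&b\le T_i\le b',\\ 0,&T_i>b'.\end{cases}
\]
Suppose that $F_n\in U_r$. Each term of \eqref{sc} is then at most the corresponding $\xi_i$. An index missing from \eqref{sc} has $T_i\ge b$, and hence $\xi_i\ge0$. Therefore $\sum_{i\le n}\xi_i\ge0$. The $\xi_i$ are i.i.d., so Markov's inequality gives $P(F_n\in U_r)\le(Ee^{\xi_1})^n$. Finally,
\begin{align*}
\lim_{r\downarrow0}Ee^{\xi_1}&=\int_{t<b}e^{-A_t(g)}\,dG^*(t)+e^{2j}\big(G^*(b')-G^*(b)\big)+1-G^*(b')\\
&\le M(g)+\eta/2<e^{-I(Q)}+\eta .\qedhere
\end{align*}
\end{proof}

For the lower bound we use the following special case of the strong law of He and Yang \cite[Theorem 4.3]{HY}.

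\begin{lemma}\label{HY}
If $F$ and $G$ are continuous, $a_G\le a_F$ and $b_G\le b_F$, then $F_n\varphi\to F\varphi$ almost surely for every bounded Borel function $\varphi$.
\end{lemma}

\begin{proof}[\textbf{Proof of Proposition \ref{lower}}]
Let $I(Q)<r<\infty$. It suffices to show that the lower limit is at least $-r$. For this we may replace $Q$ by any element of $U$ with rate less than $r$.

Take $s$ from Lemma \ref{cut}. The set $\{y<s\}$ is open in $S$, and $S$ is the support of $F$. So the part of $Q$ on this set is a weak limit of absolutely continuous measures on it with the same mass. To see this, approximate it by finitely many point masses, and each of those by $F$ conditioned on a small ball. By Lemma \ref{cut} we may thus assume that $Q\ll F$.

Now $Q_j\to Q$ in total variation. Also $K_{Q_j}(t)\le K_Q(t)$ for all $t<b_F$. This is Lemma \ref{clip} if $\bar Q(t)>0$, and otherwise $Q_j^t=F^t$. So we may further assume that $\log(dQ/dF)$ is bounded, and we regard $Q$ as a law on $\R$.

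Define a probability measure $G'$ on $(-\infty,b_F)$ by
\[
dG'(t)\propto e^{-K_Q(t)}\,\frac{\bar F(t)}{\bar Q(t)}\,dG(t).
\]
Let $P'$ refer to the truncation model $(Q,G')$, which satisfies the hypotheses of Lemma \ref{HY}. Under $P'$, the variable $T_i$ has law $e^{I(Q)-K_Q}dG^*$, and given $T_i=t$ the variable $Y_i$ has law $Q^t$. The log-likelihood ratio of one pair is therefore
\[
\ell_i=I(Q)-K_Q(T_i)+\log\frac{dQ^{T_i}}{dF^{T_i}}(Y_i).
\]
It is bounded and has $P'$-mean $I(Q)<r$. Apply Lemma \ref{HY} to $g\circ\iota$, for $g$ in a countable dense set of continuous functions on $S$. This gives $P'(F_n\in U)\to1$. Hence
\[
P(F_n\in U)\ge e^{-nr}P'\Big(F_n\in U,\ \sum_{i\le n}\ell_i\le nr\Big)=e^{-nr}(1-o(1)).\qedhere
\]
\end{proof}

The remaining proofs use the counting process description of the model (cf.\ \cite{KG}). The variables $E_i=\Lambda(Y_i)-\Lambda(T_i)$ are i.i.d.\ standard exponential and independent of the $T_i$. Given the $T_i$, the process $N(t)=\#\{i:Y_i\le t\}$ has compensator $\int_{-\infty}^tR\,d\Lambda$, where $R(t)=B(t)-N(t^-)$.

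\begin{proof}[\textbf{Proof of Proposition \ref{early}}]
The events $\{\tau>t\}$ and $\{B(t)\le L\}$ coincide. So $P(\tau>s)\le2^LE2^{-B(s)}$, which gives \eqref{e1}. If $D>m$ and $\tau\le s$, then at least $m+1$ of the $L$ pairs with the smallest $T_i$ have $E_i\le\Lambda(s)$. A union bound gives \eqref{e2}. Finally, the left side of \eqref{e3} is at most
\[
E\int_{-\infty}^s\mathbf 1\{B\le L\}\,dN=E\int_{-\infty}^s\mathbf 1\{B\le L\}\,R\,d\Lambda,
\]
and $R\le B$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{structure}}]
Choose $s>a_F$ so that $\delta=\Lambda(s)$ satisfies
\[
\delta\le\epsilon/3,\qquad2\sqrt\delta\le q,\qquad e\,\delta^{\epsilon/3}\le q^2 .
\]
Let $\hat F_n$ be the Lynden-Bell estimator computed from the pairs with $Y_i>s$, and put $\hat F_n=F^s$ if there are none. Beyond $s$, these pairs have the same numbers at risk as the full sample. So on $\{\tau\le s\}$ the product \eqref{LB} factors as
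\[
F_n=\mu_n+(1-\theta_n)\big\{\nu_n+(1-\nu_n(\R))\hat F_n\big\}.
\]
Here $\nu_n$ is a measure on $(\tau,s]$ with
\[
\nu_n(\R)=1-\prod_{\tau<Y_i\le s}\Big(1-\frac1{R(Y_i)}\Big)\le V:=\sum_{\tau<Y_i\le s}\frac1{R(Y_i)} .
\]
Since $\|F^s-F\|_{\cF}\le F(s)\le\epsilon/3$, the norm in the proposition is at most
\[
V+\|\hat F_n-F^s\|_{\cF}+\epsilon/3 .
\]

The number $n'$ of pairs with $Y_i>s$ is binomial with positive success probability. Given $n'$, these pairs are a sample from the model $(F^s,G)$. In this model $a_G<a_{F^s}$, and $\cF$ still satisfies Assumption B. Theorem \ref{uniform} gives
\[
P(\|\hat F_n-F^s\|_{\cF}>\epsilon/3)\le C\,Ee^{-c_1n'}\le Ce^{-c_2n}.
\]
If $L\le cn$ with $c$ small, both this bound and the bound \eqref{e1} are at most $Cq^L$. It remains to estimate $V$.

We first bound $R$ from below. A similar binomial comparison appears in Xiong \cite[Lemma 5.3]{Xi}. Let $\mathcal E$ be the event that, for every $j>L$, at most half of the $j$ pairs with the smallest $T_i$ have $E_i\le\delta$. Then
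\[
P(\mathcal E^c)\le\sum_{j>L}2^j\delta^{j/2}\le\frac{q^L}{1-q}.
\]
A pair with $Y_i\le s$ has $E_i\le\delta$. So on $\mathcal E$ we have $R(t)\ge B(t)/2\ge L/2$ for $\tau<t\le s$, and therefore
\[
V\le V':=\int_{-\infty}^s\frac{\mathbf 1\{R\ge L/2\}}{R}\,dN .
\]
For $\lambda>0$, the exponential supermartingale of the counting process $N$ gives
\[
E\exp\Big(\lambda V'-\int_{-\infty}^s\mathbf 1\{R\ge L/2\}\,R\,(e^{\lambda/R}-1)\,d\Lambda\Big)\le1 .
\]
Take $\lambda=(L/2)\log(1/\delta)$. The function $x\mapsto x(e^{\lambda/x}-1)$ is decreasing, so the integral is at most $\delta(L/2)(1/\delta-1)\le L/2$. By Markov's inequality,
\[
P(V'>\epsilon/3)\le e^{L/2-\lambda\epsilon/3}=(e\,\delta^{\epsilon/3})^{L/2}\le q^L .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{pattern}}]
Let $\Lambda^{-1}(u)=F^{-1}(1-e^{-u})$ and $p(u)=G^*(\Lambda^{-1}(u))$. From $(1-F)G\le\alpha G^*\le G$ and Assumption D, we get $p(u)\sim G(F^{-1}(u))/\alpha$ as $u\downarrow0$. Hence
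\begin{equation}\label{rv}
np(u_nx)\to x^{1/\gamma}\qquad(x>0).
\end{equation}
By Potter's bounds \cite[Theorem 1.5.6]{BGT} there is $u_0>0$ such that, for large $n$,
\begin{equation}\label{potter}
np(u_nx)\ge\tfrac12x^{1/(2\gamma)}\qquad(1\le x\le u_0/u_n).
\end{equation}
The event $\{\Lambda(Y_{(m)})>u_0\}$ has exponentially small probability, so we may discard it.

Given the $T_i$, the vector $(Y_{(1)},\dots,Y_{(m)})$ has density
\[
\prod_{j=1}^m(B(t_j)-j+1)^+\ \exp\Big(-\int_{-\infty}^{t_m}R\,d\Lambda\Big)
\]
with respect to $d\Lambda(t_1)\cdots d\Lambda(t_m)$ on $\{t_1<\dots<t_m\}$. Here $R(t)=B(t)-\#\{j:t_j<t\}$. The event in the proposition is that $B(t_j)=k_j+j-1$ for all $j\le m$. On it, the product equals $k_1\cdots k_m$, and the exponential factor, which we call $Z$, lies between $e^{-(k_m+m)\Lambda(t_m)}$ and $1$.

Substitute $t_j=\Lambda^{-1}(u_nx_j)$. Up to the discarded event, the probability equals
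\[
u_n^m\,k_1\cdots k_m\int_{0<x_1<\dots<x_m\le u_0/u_n}E\big[Z\,\mathbf 1\{B(t_j)=k_j+j-1,\ j\le m\}\big]\,dx .
\]
For fixed $x$, the lower bound on $Z$ tends to one. By \eqref{rv} and the Poisson limit for multinomial counts, $(B(t_j))_{j\le m}$ converges in law to $(\Pi(x_j^{1/\gamma}))_{j\le m}$. So the integrand converges to the one in the definition of $w(k)$. It is at most one, and for $x_m\ge1$, by \eqref{potter}, it is at most
\[
P(B(t_m)\le k_m+m)\le2^{k_m+m}\exp\big(-\tfrac14x_m^{1/(2\gamma)}\big).
\]
These bounds are integrable over $\{0<x_1<\dots<x_m\}$, and dominated convergence completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels, \emph{Regular Variation}, Cambridge University Press, 1987.

\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.

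\bibitem{Di} I. H. Dinwoodie, Large deviations for censored data, \emph{Ann. Statist.} \textbf{21} (1993), 1608--1620.

\bibitem{FZ} V. Fakoor and R. Zamini, Uniform limit theorems under random truncation, arXiv:1607.07844 (2016).

\bibitem{HY} S. He and G. L. Yang, The strong law under random truncation, \emph{Ann. Statist.} \textbf{26} (1998), 992--1010.

\bibitem{KG} N. Keiding and R. D. Gill, Random truncation models and Markov processes, \emph{Ann. Statist.} \textbf{18} (1990), 582--602.

\bibitem{LY} T. L. Lai and Z. Ying, Estimating a distribution function with truncated and censored data, \emph{Ann. Statist.} \textbf{19} (1991), 417--442.

\bibitem{LB} D. Lynden-Bell, A method of allowing for known observational selection in small samples applied to 3CR quasars, \emph{Mon. Not. R. Astron. Soc.} \textbf{155} (1971), 95--118.

\bibitem{SS} E. Strzalkowska-Kominiak and W. Stute, On the probability of holes in truncated samples, \emph{J. Statist. Plann. Inference} \textbf{140} (2010), 1519--1528.

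\bibitem{SW} W. Stute and J.-L. Wang, The central limit theorem under random truncation, \emph{Bernoulli} \textbf{14} (2008), 604--622.

\bibitem{Tu} B. W. Turnbull, The empirical distribution function with arbitrarily grouped, censored and truncated data, \emph{J. Roy. Statist. Soc. Ser. B} \textbf{38} (1976), 290--295.

\bibitem{VW} A. W. van der Vaart and J. A. Wellner, \emph{Weak Convergence and Empirical Processes}, Springer, 1996.

\bibitem{Wo} M. Woodroofe, Estimating a distribution function with truncated data, \emph{Ann. Statist.} \textbf{13} (1985), 163--177.

\bibitem{Wu} L. Wu, Large deviations, moderate deviations and LIL for empirical processes, \emph{Ann. Probab.} \textbf{22} (1994), 17--27.

\bibitem{Xi} X. Xiong, Influence-function empirical likelihood for the population mean under random left truncation, arXiv:2612.25835 (2026).

\end{thebibliography}

\end{document}
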